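\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\I}{\mathbb I}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\fh}{\hat{\mathsf f}}
\newcommand{\fb}{\bar{\mathsf f}}
\newcommand{\fs}{\mathsf f^*}
\newcommand{\fo}{\mathsf f^\circ}
\newcommand{\sn}[1]{\|#1\|_\infty}

\title{Confidence bands for distributed regression\\ with few or many partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Divide-and-conquer regression averages $P$ local estimators. Avanesov (2021) justified simultaneous bootstrap bands for the average with an error of order $P^{-1/6}$. Recent central limit theorems reach the order $P^{-1/2}$, and no estimate of the sampling distribution can do better. We show that the coverage error can go below this barrier. Our band is calibrated by ranking orthogonal contrasts of the same local predictions. Suppose that a local estimator has standard deviation $\sigma$ and is a sum of i.i.d.\ terms and an arbitrary remainder, each of size at most $V$. Then, up to logarithms and a bias term, the coverage error is $V/(\sigma\sqrt P)$, whatever the correlations between the predictions. The original assumptions are a special case, but $V/\sigma$ may now tend to zero and $P$ may stay fixed. For Kernel Ridge Regression with $N$ observations and effective dimension $D$ this rate is $\sqrt{D/N}$, from a constant number of partitions up to nearly $N/D$ of them.
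\end{abstract}

\section{Introduction}

We observe $N$ i.i.d.\ pairs $(y_i,X_i)$ with
\[
y_i=f^*(X_i)+\varepsilon_i,\qquad \E[\varepsilon_i\mid X_i]=0 .
\]
The noise may be heteroscedastic. Given deterministic points $\tilde X_1,\dots,\tilde X_T$, the task is to cover all entries of $\fs=(f^*(\tilde X_t))_{t\le T}$ at once with probability $1-\alpha$. The sample is cut into $P$ partitions of size $S=N/P$. A base algorithm turns partition $p$ into a vector of predictions $\fh_p\in\R^T$. These vectors are i.i.d., and the final estimator is their average $\fb$.

Avanesov \cite{Ava} calibrates a band by resampling the $\fh_p$. His main theorem concerns the largest difference $\Delta\Pb$ between the true and the bootstrap probability of a rectangle. It assumes
\begin{equation}\label{old}
\Pb\{\sn{\fh_1-\E\fh_1}\ge(1+x)\mathcal V\}\le e^{-x}\ \ (x>0),\qquad \sn{\E\fh_1-\fs}\le\mathcal B,
\end{equation}
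and that every coordinate of $\fh_1$ has standard deviation at least $\underline\sigma>0$. With $\mathcal G=\mathcal V/\underline\sigma$, and with $\tilde O$ hiding logarithms, the conclusion is
\begin{equation}\label{oldbound}
\Delta\Pb=\tilde O\Big(\big(\mathcal G+\sn{f^*}^{2/3}\big)P^{-1/6}+\sqrt P\,\mathcal B/\underline\sigma\Big).
\end{equation}

The exponent $1/6$ comes from the central limit theorem of \cite{CCK17}. For unrestricted covariance matrices it has since been raised to $1/4$ \cite{CCKK22}, to $1/3$ \cite{GZ}, and to $1/2$ \cite{LM,CCKK26,HC}. The last two papers obtain the sharp logarithmic factor, and \cite{LM} also treats the Gaussian multiplier bootstrap. The present benchmark for the first term of \eqref{oldbound} is therefore $\mathcal G/\sqrt P$. Since $\mathcal G$ is bounded away from zero, this still requires many partitions, however large each of them is. Better analysis of $\Delta\Pb$ cannot help: even for Gaussian local estimators, no estimate of the law of $\fb-\fs$ is uniformly more accurate than $P^{-1/2}$ (Section~\ref{sec:ex}).

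Inference from a few batches, without estimating this law, has a long history. Contrasts of subsamples serve as replicates of the error in \cite{McC,Har}. Tests with a fixed number of groups are justified asymptotically in \cite{IM,CRS}. Finite-sample guarantees under exact Gaussianity or symmetry are given in \cite{ABR,KH}. For scalar targets, \cite{HL} expands the coverage error of batching, and \cite{LL} bounds that of a bootstrap with few resamples. The distributed bootstrap of \cite{YCC} can handle few machines in parametric models, using gradients of individual observations. Our calibration rule applies the classical ideas of contrasts and rank tests. What is needed is an error bound for many strongly correlated predictions made by a nonlinear algorithm.

The contribution of this paper is such a bound. Apart from bias and logarithms it equals $V/(\sigma\sqrt P)$. Here $\sigma$ is the largest standard deviation of a local prediction, and $V$ bounds only the individual terms of its linear part and the nonlinear remainder. Under \eqref{old} alone, this gives the rate $P^{-1/2}$ with no condition on $\underline\sigma$. For a nearly linear algorithm it gives much more. Take Kernel Ridge Regression (KRR) with effective dimension $D$. The theorems of \cite{CCKK26,HC} give a Gaussian approximation error $\tilde O(P^{-1/2})$ when applied to the partitions. They give $\tilde O(\sqrt{PD/N})$ when applied to the observations after discarding the remainders. Our coverage error is the \emph{product} of these rates, $\tilde O(\sqrt{D/N})$. At $P=\sqrt{N/D}$, for instance, both earlier rates equal $(D/N)^{1/4}$.

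\section{The method}

Choose integers $2\le K\le P$ and $K/2\le k<K$ with $k/K=1-\alpha$. For a $95\%$ band one may take $K=20$ and $k=19$. Put $n=\lfloor P/K\rfloor$ and divide the partitions into groups $I_1,\dots,I_K$ of sizes $n_g\in\{n,n+1\}$. Take any orthogonal $K\times K$ matrix $O$ with first row $(\sqrt{n_g/P})_{g\le K}$, and set
\[
c_{gp}=O_{gg'}/\sqrt{n_{g'}}\qquad\text{for }p\in I_{g'} .
\]
The rows of $(c_{gp})$ are orthonormal and $c_{1p}=P^{-1/2}$, so the other rows sum to zero. The band is $\fb\pm\hat r$, where
\[
\hat r=P^{-1/2}\times\text{the $k$-th smallest of }\ \Big\|\sum_{p=1}^Pc_{gp}\fh_p\Big\|_\infty,\quad g=2,\dots,K .
\]
We study its coverage error
\[
\Err=\big|\Pb\{\sn{\fb-\fs}\le\hat r\}-(1-\alpha)\big| .
\]
If the $\fh_p$ were Gaussian and unbiased, $\sqrt P(\fb-\fs)$ and the $K-1$ contrasts would be i.i.d. The rank of the first sup-norm would then be uniform, and $\Err$ would vanish.

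\begin{remark}
The band uses only the predictions already collected for $\fb$ and costs $O((P+K^2)T)$ operations. Widths proportional to prescribed positive weights are obtained by rescaling the coordinates.
\end{remark}

\begin{remark}
Unlike the bootstrap band of \cite{Ava}, this band does not learn its width profile from the data. Its radius also stays random when $K$ is fixed. Proposition~\ref{radius} shows that it behaves like a Monte Carlo quantile computed from $K-1$ independent repetitions of the entire experiment.
\end{remark}

\section{Theoretical analysis}

We write $\preceq$ for the positive semidefinite order and $\I$ for an indicator. The positive constants $c,C$ may change between occurrences. They are absolute, except in the results on KRR, where they may depend on the constants in the assumptions.

\subsection{General theory}

The first assumption replaces the tail bound in \eqref{old}.

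\begin{assumption}[Near-additivity]\label{add}
There are a vector $\fo\in\R^T$, centered i.i.d.\ random vectors $\psi_1,\dots,\psi_m$ and a centered random vector $R$ such that $\sn{\psi_i}\le V$ and $\sn R\le V$ almost surely, and
\[
\Pb\{\fh_1\ne\fo+U\}\le\epsilon,\qquad U=\sum_{i=1}^m\psi_i+R .
\]
\end{assumption}

The remainder $R$ may depend on the $\psi_i$ in any way. With $m=1$ and $\psi_1=0$ this is a truncated form of the tail bound. With $m=S$ it describes a linearization of the base algorithm.

\begin{assumption}[Bias]\label{bias}
$\sn{\fo-\fs}\le B$.
\end{assumption}

Put $\sigma_t^2=\Var U_t$, $\sigma=\max_t\sigma_t$ and $L=\log(100\,mPT)$. We suppose $\sigma>0$.

\begin{theorem}\label{main}
Under Assumptions \ref{add} and \ref{bias}, for every $P\ge K$ and every $\nu\in(0,1]$,
\[
\Err\le\frac{CK^5L^{9/2}}{\nu^2}\,\frac{V}{\sigma\sqrt P}
+\frac{C\sqrt{P\log(2T)}\,B}{\nu\sigma}+P\epsilon
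+(C\nu\sqrt L)^k\,\I\big[\min_t\sigma_t<\nu\sigma\big].
\]
\end{theorem}

When the variances are comparable, a constant $\nu$ removes the last term. For arbitrary variances, the choice $\nu=c/\sqrt L$ makes it at most $e^{-k}$. No eigenvalue or correlation condition is imposed. The next result describes the width of the band.

\begin{proposition}\label{radius}
Under the same assumptions, $\hat r$ can be coupled with the $k$-th smallest value $r^*$ among $K-1$ independent copies of $\sn{\fb-\fs}$ so that
\[
\E\min\Big\{1,\frac{|\hat r-r^*|}{\sigma/\sqrt P}\Big\}\le CK^6L^3\frac V{\sigma\sqrt P}+\frac{\sqrt PB}\sigma+KP\epsilon .
\]
\end{proposition}

Without any additive structure we obtain the following counterpart of \eqref{oldbound}.

\begin{corollary}\label{black}
Assume \eqref{old}. Let $\overline\sigma>0$ be the largest standard deviation of a coordinate of $\fh_1$, and let $L=\log(100PT)$. If $k\ge\frac12\log P$, then
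\[
\Err\le CK^5L^{13/2}\frac{\mathcal V}{\overline\sigma\sqrt P}+CL\frac{\sqrt P\,\mathcal B}{\overline\sigma}.
\]
\end{corollary}

For a fixed level take $K$ of order $\log P$. Then $P^{-1/6}$ in \eqref{oldbound} becomes $P^{-1/2}$, the term $\sn{f^*}$ disappears, and the smallest standard deviation is replaced by the largest. In this unstructured case the power of $P$ is that of \cite{CCKK26,HC}, and our logarithmic factor is larger than theirs. The gain over $P^{-1/2}$ occurs when $V\ll\sigma$.

We outline the proof, which is given in Appendix~\ref{app:main}. A H\'ajek projection makes the additive part $Z$ of a batch of partitions uncorrelated with its remainder $Q$. We replace the batches by Gaussian vectors one at a time. As in \cite{Lopes}, those already replaced smooth the test function $F$. A third-order expansion in $Z+Q$ would cost the size of $Z$. Instead we write
\[
F(x+Z+Q)-F(x+Z)=\int_0^1Q^\top\nabla F(x+Z+\theta Q)\,d\theta
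\]
and expand $\nabla F$ around $x$, so that the error carries the small factor $\sn Q$. The gradient is an integral against the joint density of the locations and values of $K$ smoothed maxima. This density is log-concave in $x$ and has total mass one. These two facts bound its Taylor remainder in $L_1$ by a quantity like Fisher information, even though the shift $Z$ may far exceed the smoothing scale of the maximum. Finally, $Z$ itself is replaced term by term.

\begin{remark}
The logistic smoothing used below is that of \cite{GZ,CCKK26}. Log-concavity of the first derivatives of a smoothed rectangle indicator, and the associated Fisher information, are central in \cite{LM,HC}. Inequality \eqref{L1} is a finite-shift, integrated relative of \cite[(2.2)]{HC}. In one dimension it is known that the Berry--Esseen bound improves when each summand is close to Gaussian; see \cite{Mat} and the work of Zolotarev cited there.
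\end{remark}

\subsection{Kernel Ridge Regression as the base algorithm}

Each local estimator now minimizes $S^{-1}\sum_i(y_i-f(X_i))^2+\rho\|f\|_{\mathcal H}^2$ over the reproducing kernel Hilbert space $\mathcal H$ of the kernel $\sum_j\mu_j\phi_j(x)\phi_j(x')$. The $\phi_j$ are orthonormal under the law of $X_1$, and $0<\rho\le1$. We keep the model assumptions of \cite{Ava}.

\begin{assumption}\label{krr}
For some $b>1$ and $r\in(1/2,1]$: $\mu_j\asymp j^{-b}$; $\sup_j\sn{\phi_j}\le C$; $f^*=\sum_j\mu_j^rh_j\phi_j$ with $\sum_jh_j^2\le C$; and $\E[e^{a\varepsilon_1}\mid X_1]\le e^{Ca^2}$ for all real $a$.
\end{assumption}

Put $D=\rho^{-1/b}$ and $\kappa_\rho(x,x')=\sum_j\frac{\mu_j}{\mu_j+\rho}\phi_j(x)\phi_j(x')$. We take the variance lower bound at its natural order.

\begin{assumption}\label{var}
$\E[\varepsilon_1^2\kappa_\rho(\tilde X_t,X_1)^2]\ge cD$ for all $t$.
\end{assumption}

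This holds, for example, for the trigonometric basis when $\Var(\varepsilon_1\mid X_1)\ge c$.

\begin{corollary}\label{cor:krr}
Under Assumptions \ref{krr} and \ref{var}, let $L=\log(100NT)$. For all $K\le P\le cN/(DL^2)$,
\[
\Err\le CK^5L^{11/2}\sqrt{D/N}+C\rho^r\sqrt{N\log(2T)} .
\]
\end{corollary}

The right side does not involve $P$. To compare it with \cite[Corollary 1]{Ava}, take $\rho\asymp N^{-b/(2br'+1)}$ with $r'<r$, and let $\gamma=b(r-r')/(2br'+1)$. The general bound there is $\tilde O\big(D(P^{-1/6}+N^{-\gamma})\big)$. For fixed $K$ ours is $\tilde O\big(\sqrt D(N^{-1/2}+N^{-\gamma})\big)$.

\section{Examples}\label{sec:ex}

Two explicit models show the limit of the bootstrap approach and the sharpness of the main term in Theorem~\ref{main}.

\begin{proposition}
Let $T=1$.

(i) Let $\fh_p\sim\mathcal N(\fs,v)$ with $v\in\{1,1+P^{-1/2}\}$. Then $\Err=0$. In contrast, for any estimator of the law of $\fb-\fs$, one of the two values of $v$ makes its largest error over intervals at least $cP^{-1/2}$, with probability at least $1/4$.

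(ii) Let $K=2$, let $P$ and $m$ be even, and let $\fh_p-\fs$ be a sum of $m$ independent symmetric signs. Then $V=1$, $\sigma=\sqrt m$, $B=\epsilon=0$, and $\Err\ge cV/(\sigma\sqrt P)$.
\end{proposition}

\begin{proof}
(i) Exactness follows from uniformity of the rank. The Kullback--Leibler divergence between the two joint laws is at most $1/4$, so their total variation distance is below $1/2$. The two probabilities of $\{|\fb-\fs|<P^{-1/2}\}$ differ by at least $2cP^{-1/2}$. The events that an estimate lies at distance less than $cP^{-1/2}$ from each of them are therefore disjoint. They cannot both have probability above $3/4$ under their respective laws.

(ii) Let $A_1,A_2$ be the sums of the signs in the two groups. Coverage means $|A_1+A_2|\le|A_1-A_2|$, that is, $A_1A_2\le0$. By symmetry, $\Err=\frac12\Pb\{A_1A_2=0\}\ge c/\sqrt{mP}$.
\end{proof}

\appendix
\section{Proof of Theorem \ref{main}}\label{app:main}

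Rescale so that $\sigma=1$. On an extended probability space, realize Assumption~\ref{add} independently for each partition, with vectors $\psi_{pi},R_p,U_p$. Outside an event of probability $P\epsilon$ we have $\fh_p=\fo+U_p$ for all $p$. We account for this term and work with $\fo+U_p$.

Append to each of these vectors its negative, so that the sup-norm becomes $M(y)=\max_{j\le2T}y_j$. For $x=(x_1,\dots,x_K)\in(\R^{2T})^K$ write $M(x)=(M(x_g))_{g\le K}$. Define
\[
Y_g=\sum_pc_{gp}U_p,\qquad \Sigma=\Cov U_1,\qquad\Gamma=I_K\otimes\Sigma=\Cov Y,\qquad G\sim\mathcal N(0,\Gamma),
\]
\[
\delta=6KLV/\sqrt P,\qquad\beta=1/(6\delta),\qquad\tau_0=1/(2n)\le K/P .
\]
Here $I_K$ is the identity matrix. Since $1=\sigma\le2\sqrt m\,V$,
\begin{equation}\label{sizes}
\delta\ge e^{-L},\qquad e^{-L}\le\tau_0/(2m),\qquad\tau_0/m\le(\delta/L)^2 .
\end{equation}
Let $\|W\|_*=(\E\sn W^L)^{1/L}$, and note that $L\ge4$. All our vectors have at most $e^L$ coordinates. Hence $\|W\|_*\le e\max_j(\E|W_j|^L)^{1/L}$. By Markov's inequality, $\sn W\le e^3\|W\|_*$ with probability at least $1-e^{-3L}$. A tilde denotes a centered Gaussian version with the same covariance, independent of the original variables.

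Call a pair $(Z,Q)$ of centered vectors in $(\R^{2T})^K$ \emph{$\tau$-regular} if
\[
\|Q\|_*\le C_0\delta,\qquad\|Z\|_*\le C_0(\sqrt{\tau L}+\delta),
\]
and if, for all $g\le K$, $\theta\in[0,1]$ and $\|\ell\|_1\le3\beta$,
\begin{equation}\label{reg}
\E a^2\le4v,\qquad\E e^{2L|a|}\le C_0e^{C_0L^2v},\qquad
\text{where } a=\ell^\top(Z+\theta Q)_g,\ \ v=\tau\ell^\top\Sigma\ell .
\end{equation}
The absolute constant $C_0\ge1$ is fixed by the first lemma.

\begin{lemma}\label{dec}
We have $Y=\sum_{b=1}^n(Z_b+Q_b)$ with independent pairs $(Z_b,Q_b)$. Each $Z_b$ is uncorrelated with $Q_b$ and is a sum of $m$ i.i.d.\ centered vectors $\Psi_{bi}$ with $\sn{\Psi_{bi}}\le\delta/L$. Moreover,
\[
\tau_0\Gamma\preceq\Cov(Z_b+Q_b)\preceq4\tau_0\Gamma .
\]
The pair $(Z_b,Q_b)$ is $\tau_0$-regular and $(0,\Psi_{bi})$ is $(\tau_0/m)$-regular. The same holds for their Gaussian versions.
\end{lemma}

\begin{proof}
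Let $\chi(z)=m^{-1}\sum_i\E[R\mid\psi_i=z]$. Then $\chi(\psi_1)$ is centered and bounded by $V$. For every bounded real $\varphi$ with $\E\varphi(\psi_1)=0$,
\[
\E\Big[R\sum_i\varphi(\psi_i)\Big]=m\E[\chi(\psi_1)\varphi(\psi_1)]=\E\Big[\sum_i\chi(\psi_i)\sum_i\varphi(\psi_i)\Big].
\]
So $R-\sum_i\chi(\psi_i)$ is uncorrelated with both $\sum_i\psi_i$ and $\sum_i\chi(\psi_i)$. In particular, each coordinate of $\sum_i\chi(\psi_i)$ has variance at most $V^2$.

Form $n$ batches, each with one partition from every group, and put the leftover partitions into the last batch. With $p$ running over batch $b$, define
\[
(\Psi_{bi})_g=\sum_pc_{gp}\big(\psi_{pi}+\chi(\psi_{pi})\big),\quad
(Q_b')_g=\sum_pc_{gp}R_p,\quad(Q_b'')_g=\sum_i\sum_pc_{gp}\chi(\psi_{pi}),
\]
and $Q_b=Q_b'-Q_b''$. This gives the decomposition and the orthogonality. The covariance of a batch is $(OEO^\top)\otimes\Sigma$, where $E$ is diagonal with entries in $[1/(n+1),2/n]\subset[\tau_0,4\tau_0]$.

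Within a batch, $\sum_p|c_{gp}|\le2\sqrt{K/n}\le3K/\sqrt P$. Hence $\Psi_{bi}$, $Q_b'$ and the $m$ independent summands of $Q_b''$ are bounded by $\delta/L$. The coordinates of $Q_b''$ have standard deviation at most $\delta/L$. Lemma~\ref{ros} gives the required bounds on $\|\cdot\|_*$.

The first part of \eqref{reg} follows from $\Cov(Z_b+\theta Q_b)\preceq4\tau_0\Gamma$. For the second, note that $2L\|\ell\|_1\delta/L\le1$. Thus $|2L\ell^\top(Q_b')_g|\le1$. Also $2L\ell^\top(Z_b)_g$ and $2L\ell^\top(Q_b'')_g$ are sums of independent centered terms bounded by $1$, with variances at most $16L^2v$ and $1$. Any such sum $A$ satisfies $\E e^{\pm2A}\le e^{C\Var A}$, because $e^z\le1+z+Cz^2$ for $|z|\le2$. Cauchy--Schwarz completes \eqref{reg}.

For $(0,\Psi_{bi})$ use $\Cov\Psi_{bi}\preceq4(\tau_0/m)\Gamma$ and $2L|a|\le1$. For the Gaussian versions, all conditions follow from the variance bounds just obtained.
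\end{proof}

Next we smooth the maximum. Let $M_\beta(y)=\beta^{-1}(\log\sum_je^{\beta y_j}+\zeta)$, where $\zeta$ is an independent standard logistic variable. On $(\R^{2T})^K$ we apply $M_\beta$ to each block with independent $\zeta_g$. Then
\begin{equation}\label{soft}
\sn{M_\beta(x)-M(x)}\le\beta^{-1}\big(\log(2T)+\max_g|\zeta_g|\big),
\end{equation}
and the right side has $\|\cdot\|_*$-norm at most $CL\delta$. Fix $0<u\le2$. For $\omega=(j,s)\in\{1,\dots,2T\}\times\R$ put
\[
\phi(\omega;y)=\frac{\beta e^{\beta(y_j-s)}}{(1+\sum_le^{\beta(y_l-s)})^2},\qquad
p_y(\omega)=\E\phi(\omega;y+\sqrt uG_1),\qquad\bar p_y(s)=\sum_jp_y(j,s).
\]
The distribution function of $M_\beta(y)$ is $(1+\sum_le^{\beta(y_l-s)})^{-1}$. Its derivative in $s$ is $\sum_j\phi(j,s;y)$, and its derivative in $y_j$ is $-\phi(j,s;y)$. So $p_y$ is a probability density in $\omega$, the density of $M_\beta(y+\sqrt uG_1)$ is $\bar p_y$, and
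\begin{equation}\label{flux}
\partial_{y_j}\bar p_y(s)=-\partial_sp_y(j,s).
\end{equation}
Integrals in $\omega$ include summation over $j$.

\begin{lemma}\label{dens}
Let $\ell_y=\nabla_y\log p_y$ and $\Lambda_y=\log(\beta/p_y)$.

(i) For each $\omega$, the map $y\mapsto p_y(\omega)$ is log-concave and $\|\ell_y\|_1\le3\beta$.

(ii) $\Lambda_y\ge1$, $\ u\,\ell_y^\top\Sigma\ell_y\le2\Lambda_y$, and $\int p_ye^{\Lambda_y/L}\le C$.

(iii) If all $\Sigma_{jj}\ge\nu^2$, then $\bar p_y\le C\sqrt{\log(2T)}/(\nu\sqrt u)$.
\end{lemma}

\begin{proof}
(i) The function $\log\phi$ is concave in $y$, and its gradient has $\ell_1$-norm at most $3\beta$. Gaussian averaging preserves the first property by Pr\'ekopa's theorem. It preserves the second because $\ell_y$ is a weighted average of these gradients.

(ii) The first claim follows from $\phi\le\beta/4$. Write $G_1=\Sigma^{1/2}\xi$ with $\xi$ standard normal, and let $z=\sqrt u\,\Sigma^{1/2}\ell_y$. Gaussian integration by parts gives $z=\E[\xi\phi]/p_y$. By Jensen's inequality under the weight $\phi/p_y$,
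\[
e^{\|z\|_2^2}\le\E[e^{z^\top\xi}\phi]/p_y\le e^{\|z\|_2^2/2}\beta/p_y .
\]
This is the second claim. Next, Cauchy--Schwarz with the weight $1+\beta^2(s-M(y))^2$ gives
\[
\int p_ye^{\Lambda_y/2}=\int\sqrt{\beta p_y}\le\sqrt{2\pi T}\Big(1+\beta^2\E\big(M_\beta(y+\sqrt uG_1)-M(y)\big)^2\Big)^{1/2}\le e^{CL}.
\]
The last step uses \eqref{soft}, $\beta\le e^L$ and $\E\sn{G_1}^2\le CL$. Now apply Jensen's inequality with the power $2/L$.

(iii) $M_\beta(y)$ has the law of $\max_j(y_j+(\gamma_j-\gamma_0)/\beta)$ with independent standard Gumbel variables $\gamma_j$. Condition on them and use Lemma~\ref{naz}.
\end{proof}

The following lemma is the main step. Let $h:\R^K\to\R$ be Lipschitz with $\|\nabla h\|_1\le w$ almost everywhere. Suppose that for all $g$, $s_g$ and $x$,
\begin{equation}\label{H}
\int w(s)\prod_{g'\ne g}\bar p_{x_{g'}}(s_{g'})\,ds_{g'}\le H .
\end{equation}
Put $F(x)=\E h(M_\beta(x+\sqrt uG))$ and $c_0=1/(4C_0)$.

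\begin{lemma}\label{step}
If $(Z,Q)$ is $\tau$-regular and $e^{-L}\le\tau/u\le c_0/L^2$, then for every $x$,
\[
\Big|\E\big[F(x+Z+Q)-F(x+Z)\big]-\E\big[Q^\top\nabla^2F(x)(Z+Q/2)\big]\Big|\le CK^2L\,\delta H\,\tau/u .
\]
\end{lemma}

\begin{proof}
Fix $\theta\in[0,1]$ and let $\Xi=Z+\theta Q$. As functions of $\omega_g=(j_g,s_g)$, define
\[
p_g=p_{x_g},\quad p_g'=p_{x_g+\Xi_g},\quad a_g=\ell_{x_g}^\top\Xi_g,\quad
e_g=p_g'-p_g-p_ga_g,\quad q_g=|e_g|+p_ga_g^2 .
\]
Lemma~\ref{dens}(i) and the exponential decay of $p_y$ in $s$ justify all differentiations under the integral and integrations by parts below.

\emph{One block.} Since $p_y$ has mass one for every $y$, we have $\int e_g=0$. Log-concavity gives $p_g'\le p_ge^{a_g}$. Therefore
\begin{equation}\label{L1}
\int|e_g|=2\int(e_g)_+\le2\int p_g(e^{a_g}-1-a_g)\le\int p_ga_g^2e^{|a_g|}.
\end{equation}
For fixed $\omega_g$ let $\Lambda=\Lambda_{x_g}$ and $v=\tau\ell_{x_g}^\top\Sigma\ell_{x_g}\le2\Lambda\tau/u$. H\"older's inequality, $a^4\le e^{L|a|}$ and \eqref{reg} give
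\[
\E\big[\sn Qa_g^2e^{|a_g|}\big]\le\|Q\|_*(\E a_g^2)^{1-2/L}\big(\E a_g^4e^{L|a_g|}\big)^{1/L}\le C\delta v^{1-2/L}e^{C_0Lv}.
\]
The conditions on $\tau/u$ imply $v^{1-2/L}\le C\Lambda\tau/u$ and $C_0Lv\le\Lambda/(2L)$. Also $\Lambda\le2Le^{\Lambda/(2L)}$. By \eqref{L1} and Lemma~\ref{dens}(ii),
\begin{equation}\label{q}
\E\Big[\sn Q\int q_g\Big]\le CL\delta\tau/u .
\end{equation}
We also need the pointwise bound
\begin{equation}\label{hel}
d_g:=\frac{(p_g'-p_g)^2}{p_g+p_g'}\le2q_g .
\end{equation}
To see it, put $\lambda=|p_g'-p_g|/(p_g+p_g')\le1$. Then $p_g\lambda^2\le d_g$, and so
$d_g\le|e_g|+\lambda p_g|a_g|\le|e_g|+\frac12p_ga_g^2+\frac12d_g$.

\emph{All blocks.} By \eqref{flux} and integration by parts,
\[
Q^\top\nabla F(x)=\int\Big(\sum_g\partial_gh(s)\,Q_{g,j_g}\Big)\prod_gp_g .
\]
The bracket does not depend on $x$ and is at most $\sn Qw(s)$ in absolute value. Hence
\begin{equation}\label{grad}
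\big|Q^\top\big(\nabla F(x+\Xi)-\nabla F(x)-\nabla^2F(x)\Xi\big)\big|
\le\sn Q\int w\,\Big|\prod_gp_g'-\Big(1+\sum_ga_g\Big)\prod_gp_g\Big| .
\end{equation}
Telescoping twice writes the difference inside the last absolute value as
\[
\sum_ge_g\Pi_g+\sum_{f<g}p_ga_g(p_f'-p_f)\Pi_{fg}.
\]
Each $\Pi$ is a product, over the remaining blocks, of densities $p$ or $p'$. By \eqref{hel} and the arithmetic--geometric mean inequality,
\[
p_g|a_g|\,|p_f'-p_f|\le\tfrac12q_g(p_f+p_f')+p_gq_f .
\]
Every resulting term is one $q_g$ times densities in all other blocks. By \eqref{H}, the right side of \eqref{grad} is at most $KH\sn Q\sum_g\int q_g$. Take expectations, use \eqref{q} and $\E Q=0$, and integrate over $\theta$.
\end{proof}

We now carry out the replacements. Let $\mathcal R$ be the class of functions
\[
h(s)=\I\big[s_1\le z+\text{the $l$-th smallest of }(s_g)_{g\in J}\big],\qquad z\in\R,\ \ J\subset\{2,\dots,K\},\ \ 1\le l\le|J| .
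\]

\begin{lemma}\label{path}
There is an absolute constant $A\ge1$ with the following property. Let $\nu\in(0,1]$, suppose $u_0:=(AK^4L^{3/2}\delta/\nu)^2\le1$, and put $\mathbf s^G=M_\beta(\sqrt{1+u_0}\,G)$. There is a random vector $\mathbf s$ with $\|\mathbf s-M(Y)\|_*\le C\sqrt{u_0L}$ such that:

(i) $|\E h(\mathbf s)-\E h(\mathbf s^G)|\le CK^2L^2\delta$ for all $h$ that are $1$-Lipschitz in the sup-norm;

(ii) if all $\Sigma_{jj}\ge\nu^2$, then $|\E h(\mathbf s)-\E h(\mathbf s^G)|\le CK^4L^{7/2}\delta/\nu^2$ for all $h\in\mathcal R$.
\end{lemma}

\begin{proof}
The constants $C$ in this proof do not depend on $A$.

\emph{The path.} Let $n_0=\min\{n,\lceil L^2/c_0\rceil\}$. With $G$ independent of everything else, set
\[
W_0=\sqrt{u_0}\,G+\sum_{b\le n_0}(Z_b+\tilde Q_b)+\sum_{b>n_0}(Z_b+Q_b),\qquad\mathbf s=M_\beta(W_0).
\]
Regularity and \eqref{soft} give $\|\mathbf s-M(Y)\|_*\le C(\sqrt{u_0L}+L^2\delta)\le C\sqrt{u_0L}$.

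First replace the $\Psi_{bi}$ with $b\le n_0$ by their Gaussian versions, one at a time. Assign to each such step the length $\tau=\tau_0/m$. Then replace the pairs $(Z_b,Q_b)$ with $b>n_0$, in steps of length $\tau=\tau_0$. This defines $W_0,\dots,W_{\rm end}$ in at most $nm\le e^L$ steps, and $W_{\rm end}\sim\mathcal N(0,(1+u_0)\Gamma)$.

At any step, let $u\le2$ be $u_0$ plus the total length of the earlier steps. The Gaussian summands already present have total covariance $\succeq u\Gamma$. In the first stage this follows from $\Cov\Psi_{bi}+m^{-1}\Cov Q_b\succeq(\tau_0/m)\Gamma$, and in the second directly from Lemma~\ref{dec}. So the vectors before and after the step have the laws of
\[
x+\sqrt uG+\Theta\qquad\text{and}\qquad x+\sqrt uG+\tilde\Theta .
\]
Here $\Theta$ is the summand being replaced, and $x,G,\Theta,\tilde\Theta$ are independent.

Take $A^2\ge1/c_0$. By \eqref{sizes} and the choice of $n_0$, every step has $\tau/u\le c_0/L^2$ and $\tau_0/(mu)\ge e^{-L}$. Comparison with integrals gives
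\begin{equation}\label{sums}
\sum\tau/u\le CL,\qquad\sum\tau/u^{3/2}\le C/\sqrt{u_0},
\end{equation}
where the sums run over all steps. For fixed $x$ and $h$ satisfying \eqref{H}, we claim that
\begin{equation}\label{swap}
|\E F(x+\Theta)-\E F(x+\tilde\Theta)|\le CK^2L\delta H\tau/u .
\end{equation}
In the first stage, apply Lemma~\ref{step} to $(0,\Psi_{bi})$ and to its Gaussian version. The Hessian terms cancel. In the second stage, do the same with $(Z_b,Q_b)$. This leaves $\E F(x+Z_b)-\E F(x+\tilde Z_b)$, which is bounded by $m$ replacements of the first kind at the same $u$. Thus \eqref{swap} holds. Part (i) follows from \eqref{sums} with $w=H=1$.

\emph{Rank events.} Let $h\in\mathcal R$. Replace its step function by the distribution function of $\mathcal N(0,\eta^2)$, whose density we call $\varphi_\eta$. We may then take $w(s)=2\sum_{g\ge2}\varphi_\eta(z+s_g-s_1)$. In each term of $w$, at least one of $s_1,s_g$ is integrated in \eqref{H}. Lemma~\ref{dens}(iii) gives $H=CK\sqrt L/(\nu\sqrt u)$. Letting $\eta\to0$ proves \eqref{swap} for $h$ itself, with this $H$.

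This bound is needed only near a tie. Let
\[
\Delta=\max_\iota\sup_{h\in\mathcal R}|\E h(M_\beta(W_\iota))-\E h(\mathbf s^G)| .
\]
Regularity and \eqref{soft} provide $\varrho=C\sqrt{uL}$ such that, given $x$,
\[
\sn{M_\beta(x+\sqrt uG+\Theta)-M(x)}\le\varrho
\]
with probability at least $1-e^{-3L}$, and likewise for $\tilde\Theta$. Let $\mathcal E$ be the event that $|M(x_1)-M(x_g)-z|\le2\varrho$ for some $g\ge2$. Outside $\mathcal E$, the function $h$ is constant on the ball of radius $\varrho$ around $M(x)$. There the left side of \eqref{swap} is at most $2e^{-3L}$.

The indicator of $\{z-5\varrho<s_1-s_g\le z+5\varrho\}$ is a difference of two members of $\mathcal R$. The coordinates of $\mathbf s^G$ are independent, with densities at most $C\sqrt L/\nu$. Consequently
\[
\Pb(\mathcal E)\le e^{-3L}+K(2\Delta+C\varrho\sqrt L/\nu)\le CK(\Delta+L\sqrt u/\nu).
\]
Summing over the steps and using \eqref{sizes} and \eqref{sums},
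\[
\Delta\le\frac{CK^4L^{3/2}\delta}{\nu}\sum\frac{\tau}{u^{3/2}}\Big(\Delta+\frac{L\sqrt u}\nu\Big)+2e^{-2L}
\le\frac CA\Delta+\frac{CK^4L^{7/2}\delta}{\nu^2}.
\]
Choosing $A\ge2C$ proves (ii).
\end{proof}

Part (i) with $\nu=1$, together with $\|\mathbf s^G-M(G)\|_*\le C\sqrt{u_0L}$, has the following consequence. If $AK^4L^{3/2}\delta\le1$, then for every $1$-Lipschitz $h$,
\begin{equation}\label{W}
|\E h(M(Y))-\E h(M(G))|\le CK^4L^2\delta .
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}]
We may assume that the first two terms of the bound are at most one. For large $C$ this ensures $u_0\le1$, $L\delta\le\nu$ and $\sqrt PB\le\nu$. Write $s_{(k)}$ for the $k$-th smallest of $s_2,\dots,s_K$, and let $h_z(s)=\I[s_1\le z+s_{(k)}]$.

Suppose first that all $\sigma_t\ge\nu$. We have $\sqrt P\hat r=M(Y)_{(k)}$, and $\sqrt P\sn{\fb-\fs}$ is within $\sqrt PB$ of $M(Y_1)$. Put $z=\sqrt PB+C\sqrt{u_0L}$. With probability at least $1-e^{-3L}$, the indicator of coverage lies between $h_{-z}(\mathbf s)$ and $h_z(\mathbf s)$. The coordinates of $\mathbf s^G$ are i.i.d.\ with a density, so $\E h_0(\mathbf s^G)=k/K$. Lemmas \ref{dens}(iii) and \ref{path}(ii) give
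\[
\Err\le CK^4L^{7/2}\delta/\nu^2+Cz\sqrt{\log(2T)}/\nu+e^{-3L}.
\]
Substituting $z$ and $\delta$ proves the theorem in this case.

In general, this case applies to the band built on $\mathcal T=\{t:\sigma_t\ge\nu\}$ alone. For $t\notin\mathcal T$, the corresponding coordinates of $\sum_bZ_b$ and $\sum_bQ_b$ have variance at most $\nu^2$. Apply Lemma~\ref{ros} to the summands $\Psi_{bi}$ and, separately, to the $Q_b$. The omitted part of $Y$ then has $\|\cdot\|_*$-norm at most $C(\nu\sqrt L+L\delta)$. So with probability at least $1-e^{-3L}$, all omitted coordinates of $\sqrt P(\fb-\fs)$ and of the contrasts are bounded by $\eta=C\nu\sqrt L\ge\nu$.

On this event, if the restricted radius exceeds $\eta/\sqrt P$, the two radii coincide, and so do the two coverage indicators. Otherwise, at least $k$ of the $|Y_{g,t^*}|$, $g\ge2$, are at most $\eta$, where $\sigma_{t^*}=1$. Apply \eqref{W} to the single point $t^*$ and the $\eta^{-1}$-Lipschitz function $\min\{1,(2-s_{(k)}/\eta)_+\}$. This bounds the probability of the last event by
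\[
\binom{K-1}k(2\eta)^k+CK^4L^2\delta/\eta\le(8\eta)^k+CK^4L^2\delta/\nu ,
\]
where we used $K\le2k$. The theorem follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{radius}]
The claim is trivial unless $AK^4L^{3/2}\delta\le1$. By \eqref{W} and Kantorovich duality, $M(Y)$ and $M(G)$ can be coupled at expected sup-distance at most $d=CK^4L^2\delta$. The same is true of their first coordinates. Hence the independent variables $M(G_2),\dots,M(G_K)$ can be coupled with independent copies of $M(Y_1)$ at total cost $(K-1)d$. Each copy is within $\sqrt PB$ of a copy of the actual $\sqrt P\sn{\fb-\fs}$, except with probability $P\epsilon$. Glue these couplings and use that order statistics are $1$-Lipschitz.
\end{proof}

\begin{proof}[Proof of Corollary \ref{black}]
Let $X=\fh_1-\E\fh_1$ and $\Omega=\{\sn X\le(1+4\log P)\mathcal V\}$. Then $\Pb(\Omega^c)\le P^{-4}$, and Cauchy--Schwarz gives $\E[\sn X^2\I_{\Omega^c}]\le C\mathcal V^2/P^2$. Take
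\[
m=1,\quad\psi_1=0,\quad R=X\I_\Omega-\E[X\I_\Omega],\quad\fo=\E\fh_1+\E[X\I_\Omega].
\]
The assumptions hold with $V=CL\mathcal V$, $\epsilon=P^{-4}$ and $B=\mathcal B+C\mathcal V/P$. Also $|\sigma-\overline\sigma|\le C\mathcal V/P$, which is at most $\overline\sigma/2$ unless the claim is trivial. Apply Theorem~\ref{main} with $\nu=c/\sqrt L$. The terms $P\epsilon$ and $e^{-k}\le P^{-1/2}$ are absorbed because $\overline\sigma\le C\mathcal V$.
\end{proof}

\section{Proofs for KRR}

\begin{lemma}\label{lin}
Suppose that Assumptions \ref{krr} and \ref{var} hold, $\sqrt N\rho^r\le1$, and $S\ge CDL^2$ with $C$ large enough. Then Assumptions \ref{add} and \ref{bias} hold with
\[
m=S,\quad V=CDL/S,\quad B=C\sqrt D\rho^r+CDe^{-3L},\quad\epsilon=3Se^{-12L}.
\]
Moreover, $\sigma_t\asymp\sqrt{D/S}$ for all $t$.
\end{lemma}

\begin{proof}
Let $A$ now be the diagonal operator on $\ell_2$ with entries $A_j=\mu_j/(\mu_j+\rho)$, and let $\Phi(x)=(\sqrt{A_j}\phi_j(x))_j$. Then
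\[
\E\,\Phi(X_1)\Phi(X_1)^\top=A,\qquad c\le\|A\|\le1,\qquad\operatorname{tr}A\le CD,\qquad\|\Phi(x)\|^2\le CD .
\]
For $f=\theta^\top\Phi$ we have $\rho\|f\|_{\mathcal H}^2=\theta^\top(I-A)\theta$. Write $f^*=\theta^{*\top}\Phi$ and put
\[
E=\frac1S\sum_i\Phi(X_i)\Phi(X_i)^\top-A,\qquad\xi=\frac1S\sum_i\varepsilon_i\Phi(X_i),\qquad z=(I-A)\theta^* .
\]
The normal equations read $(I+E)(\hat\theta-\theta^*)=\xi-z$. Also
$|z_j|=\rho\mu_j^{r-1/2}(\mu_j+\rho)^{-1/2}|h_j|\le\rho^r|h_j|$, so $\|z\|\le C\rho^r$.

The centered summands of $SE$ have norm at most $CD$, and their second moments sum to at most $CSDA$. Apply Lemma~\ref{mat} to finite sections and pass to the limit. The event $\Omega_1=\{\|E\|\le C\sqrt{DL/S}\}$ then has probability at least $1-e^{-12L}$. On it, $\|E\|\le1/2$, and $J=(I+E)^{-1}-I$ has norm at most $C\sqrt{DL/S}$. With $\Phi_t=\Phi(\tilde X_t)$,
\[
(\fh_1-\fs)_t=\Phi_t^\top\xi-\Phi_t^\top z+R_t'-R_t'',\qquad R_t'=\Phi_t^\top J\xi,\quad R_t''=\Phi_t^\top Jz .
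\]
Here $|\Phi_t^\top z|\le C\sqrt D\rho^r$. On $\Omega_1$,
\[
\sn{R''}\le CD\sqrt{L/S}\,\rho^r\le C\min\{\sqrt D\rho^r,\ DL/S\}.
\]
Given a design in $\Omega_1$, the variable $R_t'$ is centered and sub-Gaussian, with variance proxy
\[
CS^{-1}(J\Phi_t)^\top(A+E)(J\Phi_t)\le CD^2L/S^2 .
\]
So $\Omega_2=\Omega_1\cap\{\sn{R'}\le CDL/S\}$ satisfies $\Pb(\Omega_1\setminus\Omega_2)\le e^{-12L}$. Since $\E[R'\I_{\Omega_1}]=0$, Cauchy--Schwarz gives $\sn{\E[R'\I_{\Omega_2}]}\le CDe^{-3L}$. Let $R$ be $R'\I_{\Omega_2}-R''\I_{\Omega_1}$ minus its mean.

The linear term $(\Phi_t^\top\xi)_t$ is the sum of the vectors $\psi_i^0=S^{-1}\varepsilon_i(\kappa_\rho(\tilde X_t,X_i))_t$, and $|\kappa_\rho|\le CD$. Let $\psi_i$ be $\psi_i^0\,\I[|\varepsilon_i|\le C\sqrt L]$ minus its mean. Each truncation acts with probability at most $e^{-12L}$. Each coordinate of the discarded part has $L_2$-norm at most $CDS^{-1}e^{-3L}$. Collect all subtracted means and $\fs-(\Phi_t^\top z)_t$ in $\fo$. This gives the stated $V$, $B$ and $\epsilon$.

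Finally, $\Var(\Phi_t^\top\xi)\asymp D/S$, by Assumption~\ref{var} and $\Phi_t^\top A\Phi_t\le CD$. Truncating and adding $R$ change this standard deviation by at most $CDe^{-3L}+V$. This is an arbitrarily small multiple of $\sqrt{D/S}$ once the constant in $S\ge CDL^2$ is large.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:krr}]
The claim is trivial if $\sqrt N\rho^r>1$. Otherwise Lemma~\ref{lin} gives
\[
\frac V{\sigma\sqrt P}\le CL\sqrt{D/N},\qquad\frac{\sqrt PB}\sigma\le C\sqrt N\rho^r+C\sqrt{D/N},\qquad P\epsilon\le\sqrt{D/N}.
\]
Apply Theorem~\ref{main} with $\nu=\min_t\sigma_t/\sigma\ge c$.
\end{proof}

\section{Tools}

We used Pr\'ekopa's theorem \cite{Pre}, which states that marginals of a log-concave function are log-concave, and the following three results.

\begin{lemma}[Nazarov's inequality, see \cite{Naz}]\label{naz}
Let $X\in\R^d$ be Gaussian with any mean and with $\Var X_j\ge s^2>0$ for all $j$. Then $\max_jX_j$ has a density bounded by $(\sqrt{2\log d}+2)/s$.
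\end{lemma}

\begin{lemma}[{\cite[Theorem 4.1]{Pin}}]\label{ros}
For independent centered real variables $\xi_i$ and $q\ge2$,
\[
\Big(\E\Big|\sum_i\xi_i\Big|^q\Big)^{1/q}\le C\sqrt q\Big(\sum_i\E\xi_i^2\Big)^{1/2}+Cq\big(\E\max_i|\xi_i|^q\big)^{1/q}.
\]
\end{lemma}

\begin{lemma}[{\cite[Theorem 7.7.1]{Tro}}]\label{mat}
Let $B_i$ be independent centered symmetric matrices with $\|B_i\|\le a$ and $\sum_i\E B_i^2\preceq\mathbf V$. Put $v=\|\mathbf V\|$. For $x\ge\sqrt v+a/3$,
\[
\Pb\Big\{\Big\|\sum_iB_i\Big\|\ge x\Big\}\le\frac{8\operatorname{tr}\mathbf V}{v}\exp\Big(-\frac{x^2/2}{v+ax/3}\Big).
\]
\end{lemma}

\end{document}
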